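\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\median}{median}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}

\title{Multi-task neural networks by optimally ordered contextual inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much structure a scalar task parameter can carry in a learned-context neural network.
One scalar per task is known to give universal approximation, but the known construction uses it as an arbitrary label.
We show that the scalar can also respect the similarity between tasks, and we determine how well.
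For any $m$ continuous tasks and any fixed $p$, there is a ReLU network in which the parameters of every group of tasks are covered by $p$ intervals.
Everywhere on these intervals, the network differs from the tasks in the group by at most the approximation error $\eps$ plus $O(m^{1/p})$ times the diameter of the group.
The factor $m^{1/p}$ is optimal up to a constant for every fixed $p$.
For $s$-H\"older tasks in $d_x$ variables and $m \leq \eps^{-d_x/s}$, the same network has $O(\sqrt{m}\,\eps^{-d_x/(2s)})$ shared parameters, which is optimal even when no structure is required of the scalar.
The main tool is a new ordering theorem for finite metric spaces.
\end{abstract}

\section{Introduction} \label{sec:introduction}
Anyone who has arranged a library knows the difficulty of putting related things in a row.
A book has many relatives, but only two neighbors on the shelf.
Whatever system is chosen, some subject will be split up.
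The realistic hope is that every subject is found in just a few places, and that the books around each of these places are not too far off topic.

A multi-task model with a scalar task parameter faces the same difficulty.
In a \textit{learned-context neural network}, all tasks share one feedforward network, and each task supplies a trainable input to it \citep{zintgraf2019, sandnes2023}.
The main theorem of \citet{sandnes2023} states that a scalar input is enough to approximate any finite set of continuous tasks.
They point out two limitations of this result.
It says nothing about the number of shared parameters, and its proof treats the scalar as a label that is unrelated to the properties of the task.
The second limitation matters because a main attraction of the architecture is a task parameter space that can be inspected, interpolated, and searched when a new task arrives.

We address both limitations.
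Our requirement is the one from the library.
Every group of similar tasks should occupy a few intervals of the parameter line, and the network should resemble these tasks throughout the intervals.
We call this property \textit{coherence}.
For groups with a single task it is ordinary universal approximation.

\subsection{Contributions}
We prove that any $m$ continuous tasks have a coherent network with a scalar task parameter.
With $p$ intervals per group, similarity is preserved up to a factor $O(m^{1/p})$, and one network achieves this for all $p$ up to any fixed bound (Theorem \ref{thm:main}).
The factor is optimal up to a constant (Proposition \ref{prop:lower}).
The closest earlier constructions that we know of lead to $m^{2/p}$ when $p \geq 2$.

Two further results complete the picture.
With $d_\beta$ task parameters and one convex region per group, the optimal factor is of order $m^{1/\lceil d_\beta/2 \rceil}$ (Propositions \ref{prop:vector} and \ref{prop:lower}).
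For H\"older tasks and sufficiently high accuracy, the coherent scalar network has the smallest possible number of shared parameters up to a constant, and this number grows as $\sqrt{m}$ (Proposition \ref{prop:size}).

\subsection{Outline}
Section \ref{sec:background} fixes notation and reviews related work, and Section \ref{sec:coherence} defines coherence.
Section \ref{sec:ordering} solves the underlying problem of ordering a finite metric space.
Section \ref{sec:approximation} constructs the networks and proves that they are optimal.
Section \ref{sec:discussion} discusses the scope of the results, and Section \ref{sec:conclusion} gives the conclusion.

\section{Background} \label{sec:background}

\subsection{Learned-context neural networks}
Let $K \subseteq \R^{d_x}$ be compact, and let $\|\cdot\|$ be the uniform norm on the space $C(K)$ of continuous functions.
The tasks are functions $f_1, \dots, f_m \in C(K)$.
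By a network we mean a feedforward network with ReLU hidden units and an affine output.
Its \textit{size} is its number of non-zero weights and biases.

A learned-context network consists of a network $h: \R^{d_x + d_\beta} \to \R$ and task parameters $\beta_1, \dots, \beta_m \in \R^{d_\beta}$.
It has error at most $\eps$ if
\begin{align}
    \|h(\cdot, \beta_j) - f_j\| \leq \eps, \quad j = 1, \dots, m. \label{eq:error}
\end{align}
\citet{sandnes2023} prove that, for all tasks and all $\eps > 0$, Equation \ref{eq:error} can be satisfied with $d_\beta = 1$.
They set $\beta_j = j$ and let two hidden layers convert this label to a one-hot vector.

\subsection{Approximation with few task-specific parameters}
For one $s$-H\"older function, the optimal network size is of order $\eps^{-d_x/(2s)}$ \citep{yarotsky2018, siegel2023}.
Refinements in terms of width and depth are given by \citet{yang2024} and \citet{nagler2026}.
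At the other extreme, one fixed network may serve a whole function class.
\citet{shen2022} show that three target-dependent numbers suffice for H\"older functions.
\citet{zhang2026} finds the sharp error $(P \min\{M, P\})^{-s/d_x}$, for $s \leq 1$, when $P$ network parameters depend affinely on $M \geq 4$ target-dependent numbers.
These constructions store the target in the binary digits of the parameters.
They give no guarantee for parameter values that lie between those of similar targets.

\subsection{Related problems in metric geometry} \label{sec:related}
Covering every small set by a few short pieces of a linear order is a classical problem for space-filling curves \citep{asano1997, haverkort2011}.
For general metric spaces, it appears in the universal traveling salesman problem \citep{jia2005}.
The case of one piece is well understood.
The embedding of $m$ points into the line by \citet{matousek1990} gives a factor $O(m)$.

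For several pieces, the closest result is that of \citet{erschler2023}.
Suppose that for every $r$ the space has a cover with multiplicity $p$, Lebesgue number $r$, and sets of diameter at most $\Gamma r$.
From such covers they build an order in which two small, distant sets cannot alternate more than a bounded number of times.
For $m$ points, one can take $\Gamma$ of order $m^{1/p}$, up to a logarithm \citep{linial1993}.
This is a discrete form of the width--volume inequality \citep{guth2017, papasoglu2020}.
However, the covers are made compatible by using only scales whose ratio is proportional to $\Gamma$.
A direct application therefore loses $\Gamma$ twice, which gives the exponent $2/p$.
Our construction keeps the ratio between scales independent of $m$.
It does so by placing the boundaries at each scale with all finer scales in mind.

Another route is to embed the tasks in $\R^k$ first.
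For fixed $k$, \citet{matousek1990} proves that distortion $m^{2/k}$ is achievable up to logarithmic factors, and that distortion of order $m^{1/\lceil k/2 \rceil}$ may be necessary.
Ordering $\R^k$ with $p = k+1$ pieces per set then gives an exponent of about $2/p$ again.
His lower bound uses the van Kampen--Flores theorem, and we borrow this idea in Proposition \ref{prop:lower}.

\section{Coherent task parameters} \label{sec:coherence}
A \textit{group} is a non-empty set $S \subseteq \{1, \dots, m\}$.
Its diameter is $\diam S = \max_{i,j \in S} \|f_i - f_j\|$.

\begin{definition} \label{def:coherent}
A learned-context network is $(\eps, p, D)$-coherent if, for every group $S$, the parameters $\{\beta_j : j \in S\}$ can be covered by at most $p$ convex sets such that
\begin{align}
    \|h(\cdot, \beta) - f_j\| \leq \eps + D \diam S \label{eq:coherent}
\end{align}
for every $\beta$ in these sets and every $j \in S$.
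\end{definition}

When $d_\beta = 1$, the convex sets are intervals.
Taking $S = \{j\}$ shows that coherence implies Equation \ref{eq:error}.
The definition is invariant under invertible affine changes of the task parameter.
This is appropriate, because the first layer can absorb any such change.

Coherence has a direct meaning for a new task $f$.
Let $S$ consist of the existing tasks within distance $r$ of $f$, so that $\diam S \leq 2r$.
Their parameters then lie in at most $p$ intervals, on which the loss $\|h(\cdot, \beta) - f\|$ never exceeds $\eps + (2D+1)r$.
All the good starting points for fitting $f$ thus belong to at most $p$ basins.

An arbitrary labeling has no such property.
Suppose that $\beta_j = j$ and that the tasks alternate between two very tight clusters.
An interval containing two parameters from one cluster also contains a parameter from the other, so each cluster needs about $m/2$ intervals.

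\section{Ordering the tasks} \label{sec:ordering}
In this section, $X$ is a metric space with $n \geq 2$ points, and $q \geq 1$ is an integer.
We construct a sequence of increasingly fine partitions of $X$, and order $X$ so that the points of each cell are consecutive.
The difficulty is to prevent small balls from being split again and again.
We control this with a weight that records how much the neighborhood of each point has been split so far.

\subsection{Weights}
Let $B(y, r)$ denote the closed ball in $X$.
Distances to the empty set are infinite.
We first reduce the number of sets that must be protected to one ball per point, using the farthest-point traversal of \citet{gonzalez1985}.

\begin{lemma} \label{lem:radii}
There are radii $\rho_y > 0$, $y \in X$, such that every $S \subseteq X$ with at least two points is contained in a ball $B(y, \rho_y)$ with $\rho_y \leq 8 \diam S$.
\end{lemma}
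\begin{proof}
List the points as $y_1, \dots, y_n$, with each $y_i$ as far as possible from the set of its predecessors.
Let $r_i$ be this distance, so that $\infty = r_1 \geq r_2 \geq \dots \geq r_n > 0$.
Put $\rho_{y_1} = \diam X$ and $\rho_{y_i} = 5 r_i$ for $i \geq 2$.

Let $\Delta = \diam S$.
The points with $r_i \geq \Delta/4$ form an initial segment of the list, and every point of $X$ is at distance less than $\Delta/4$ from this segment.
Applying this to two points of $S$ at distance $\Delta$ gives two distinct points of the segment, at most $3\Delta/2$ apart.
The later one, $y_i$, has $i \geq 2$ and $\Delta/4 \leq r_i \leq 3\Delta/2$.
Hence $S \subseteq B(y_i, 5\Delta/4) \subseteq B(y_i, \rho_{y_i})$ and $\rho_{y_i} \leq 8\Delta$.
\end{proof}

We fix the radii from this proof, along with the constants
\begin{align*}
    A = (7n)^{1/q}, \qquad Q = 2^{19} q^5.
\end{align*}
To a \textit{resolution} $\lambda > 0$ we associate a larger and a smaller length,
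\begin{align*}
    R = 12 q^2 A \lambda, \qquad \kappa = \frac{\lambda}{6q}.
\end{align*}
For a function $u: X \to [0, \infty)$, write
\begin{align*}
    [u]_r = \max_{o \in X} \sum_{y \in B(o, r)} u(y).
\end{align*}
This quantity is subadditive in $u$, non-decreasing in $r$, and at least $\max_y u(y)$.

\begin{definition} \label{def:light}
Let $\Pi$ be a partition of $X$.
Let $N(y, r)$ be the number of cells that meet $B(y, r)$, and let $\delta(y)$ be the distance from $y$ to the complement of its cell.
At resolution $\lambda$, put
\begin{align}
    v(y) &= \max\left\{ 1, \ \left(\frac{\lambda}{\delta(y)}\right)^{1/2}, \ \left(\frac{\lambda}{\rho_y}\right)^{N(y, \rho_y) - 1} \right\}, \label{eq:v} \\
    w(y) &= v(y) A^{N(y, \lambda) - 1}. \nonumber
\end{align}
The partition is light at resolution $\lambda$ if $[w]_R \leq 2n$.
\end{definition}

The power of $A$ limits the number of cells near a point.
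The second entry in Equation \ref{eq:v} makes the cost of old boundaries decay when the resolution is reduced.
The third entry allows one partition to serve several values of $p$.

\subsection{Refining a light partition}
A refinement is made in two steps.
The cells are first divided into colored blocks, and the boundaries of the blocks are then adjusted.
In both steps we minimize a global cost and compare the minimizer with a modification inside one ball.
This way of obtaining local bounds is due to \citet{papasoglu2020}, who used it at a single scale.

\begin{lemma} \label{lem:blocks}
Let $\Pi$ be light at resolution $\lambda$.
Then $X$ can be partitioned into blocks with colors in $\{1, \dots, q\}$ such that the following holds.
\begin{enumerate}
    \item[(i)] Each block lies in a cell of $\Pi$ and has diameter at most $2R$.
    \item[(ii)] Distinct blocks of the same color are more than $3\kappa$ apart.
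    \item[(iii)] If $\nu(y)$ is the number of colors present in $B(y, \lambda/2)$, then $u = v A^{\nu - 1}$ satisfies $[u]_{R/2} \leq 6qn$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the cells of $\Pi$ arbitrarily.
For $a = 0, \dots, q$, put
\begin{align*}
    \lambda_a = \lambda - 3a\kappa \geq \frac{\lambda}{2}, \qquad R_a = R - \frac{aR}{2q} \geq \frac{R}{2}.
\end{align*}
The colors are assigned one at a time.
Let $U_a$ be the set that is still uncolored after $a$ rounds, with $U_0 = X$.
Let $N_a(y)$ be the number of cells that meet $U_a \cap B(y, \lambda_a)$, and define
\begin{align*}
    w_a(y) =
    \begin{cases}
    v(y) A^{a + N_a(y) - 1} & \text{if } N_a(y) \geq 1, \\
    0 & \text{otherwise}.
    \end{cases}
\end{align*}
Then $w_0 = w$.
In round $a$, consider all families of subsets of $U_{a-1}$ that satisfy (i) and (ii), including the empty family.
Give color $a$ to a family that minimizes $\sum_{y \in X} w_a(y)$.
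We claim that
\begin{align}
    [w_a]_{R_a} \leq (1 + 1/q) [w_{a-1}]_{R_{a-1}}. \label{eq:round}
\end{align}

Fix $o \in X$ and $t \in [R_a, R_a + R/(4q)]$, and form a competing family.
First remove $B(o, t + 3\kappa)$ from every block of color $a$.
Then add one block for each cell $E$.
It consists of those points of $E \cap U_{a-1} \cap B(o, t)$ that are more than $3\kappa$ away from all points of $U_{a-1}$ in lower-numbered cells.
Empty blocks are discarded.
The new family satisfies (i), since $t \leq R$, and it satisfies (ii) by construction.
Let $\tilde{N}$ and $\tilde{w}$ be its versions of $N_a$ and $w_a$.
We compare weights in three regions.

If $\dist(o, y) > t + 2\lambda$, nothing has changed in $B(y, \lambda)$, so $\tilde{w}(y) = w_a(y)$.

If $t - \lambda < \dist(o, y) \leq t + 2\lambda$, we use $\tilde{N} \leq N_{a-1}$, which gives $\tilde{w}(y) \leq A w_{a-1}(y)$.

If $\dist(o, y) \leq t - \lambda$, then $\tilde{w}(y) \leq w_{a-1}(y)$.
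This is clear when $N_{a-1}(y) = 0$.
Otherwise, let $E$ be the lowest-numbered cell that meets $U_{a-1} \cap B(y, \lambda_{a-1})$.
Every point of $E \cap U_{a-1} \cap B(y, \lambda_a)$ lies in $B(o, t)$, and is more than $\lambda_{a-1} - \lambda_a = 3\kappa$ away from the points of $U_{a-1}$ in lower-numbered cells.
It therefore belongs to the block added for $E$.
Hence $\tilde{N}(y) \leq N_{a-1}(y) - 1$, which gives the stated bound.

By minimality,
\begin{align*}
    \sum_{y \in B(o, R_a)} w_a(y) \leq \sum_{y \in B(o, t - \lambda)} w_{a-1}(y) + A \sum_{t - \lambda < \dist(o, y) \leq t + 2\lambda} w_{a-1}(y).
\end{align*}
All points on the right lie in $B(o, R_{a-1})$, because $2\lambda \leq 3qA\lambda = R/(4q)$.
If $t$ is uniform on its interval, a given point appears in the last sum with probability at most $3\lambda/(3qA\lambda) = 1/(qA)$.
Taking expectations proves Equation \ref{eq:round}.

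It follows that $[w_a]_{R/2} \leq 2en < 6n$ for all $a \leq q$.
A point of $U_q$ would have $w_q \geq A^q = 7n$, so $U_q$ is empty and every point is colored.
Finally, let $b$ be the highest color in $B(y, \lambda/2)$.
Then $\nu(y) \leq b$ and $N_{b-1}(y) \geq 1$, so $u(y) \leq w_{b-1}(y)$.
Thus $u \leq w_0 + \dots + w_{q-1}$, which gives (iii).
\end{proof}

The next lemma moves a boundary slightly, so that little weight lies very close to it.
For $H \subseteq X$, let $\delta_H(y)$ be the distance from $y$ to the other side of $H$.
This is $\dist(y, X \setminus H)$ if $y \in H$, and $\dist(y, H)$ otherwise.

\begin{lemma} \label{lem:move}
Let $G \subseteq X$ and $u: X \to [0, \infty)$.
For each $y \in X$, let $\phi_y: (0, \infty] \to [0, \infty)$ be non-increasing and zero on $(\kappa, \infty]$, with $\int_0^\kappa \phi_y \leq \kappa/(4q)$.
Then there is a set $H$ with $G \subseteq H \subseteq \{y : \dist(y, G) \leq \kappa\}$ such that
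$u^+(y) = u(y)\left(1 + \phi_y(\delta_H(y))\right)$ satisfies
\begin{align*}
    [u^+]_r \leq (1 + 1/q) [u]_{r + 2\kappa} \quad \text{for all } r \geq 0.
\end{align*}
\end{lemma}
\begin{proof}
If $G$ is empty, take $H$ empty.
Otherwise, choose $H$ to minimize $\sum_y u(y) \phi_y(\delta_H(y))$ subject to the two inclusions.
Fix $o$ and $r$.
Let $t$ be uniform on $[r, r + \kappa]$, let $\theta$ be uniform on $[0, \kappa]$, and consider the competitor
\begin{align*}
    \tilde{H} = \left(H \setminus B(o, t)\right) \cup \{y \in B(o, t) : \dist(y, G) \leq \theta\}.
\end{align*}
The random variable
\begin{align*}
    \xi(y) = \phi_y(|\dist(o, y) - t|) + \phi_y(|\dist(y, G) - \theta|)
\end{align*}
is defined almost surely, and its expectation is at most $(4/\kappa) \int_0^\kappa \phi_y \leq 1/q$.

Let $y$ and $z$ be on opposite sides of $\tilde{H}$.
If exactly one of them is in $B(o, t)$, then $\dist(y, z) \geq |\dist(o, y) - t|$.
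If both are, then $\dist(y, z) \geq |\dist(y, G) - \theta|$.
If neither is, then $\dist(y, z) \geq \delta_H(y)$.
Consequently,
\begin{align*}
    \phi_y(\delta_{\tilde{H}}(y)) \leq
    \begin{cases}
    \xi(y) & \text{if } \dist(o, y) \leq r, \\
    \xi(y) + \phi_y(\delta_H(y)) & \text{if } r < \dist(o, y) \leq r + 2\kappa, \\
    \phi_y(\delta_H(y)) & \text{otherwise}.
    \end{cases}
\end{align*}
Minimality now gives
\begin{align*}
    \sum_{y \in B(o, r)} u(y) \phi_y(\delta_H(y)) \leq \sum_{y \in B(o, r + 2\kappa)} u(y) \xi(y),
\end{align*}
and the result follows by taking expectations.
\end{proof}

The two steps increase the weight by a factor that depends only on $q$.
Reducing the resolution by the factor $Q$ compensates for this.

\begin{lemma} \label{lem:refine}
Let $\Pi$ be light at resolution $\lambda$.
Then $\Pi$ has a refinement $\Pi'$ that is light at resolution $\lambda' = \lambda/Q$ and whose cells have diameter at most $3R$.
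\end{lemma}
\begin{proof}
Take the blocks and the function $u$ from Lemma \ref{lem:blocks}, and let $G_a$ be the union of the blocks of color $a$.
With $I$ denoting the indicator function, put
\begin{align*}
    \phi_y(r) = \frac{I(r \leq \kappa)}{12q} \left( \left(\frac{\kappa}{r}\right)^{1/2} + \frac{\kappa}{\rho_y} I(r \leq \rho_y) \right).
\end{align*}
Its integral is at most $3\kappa/(12q) = \kappa/(4q)$.
Apply Lemma \ref{lem:move} to $G_1, \dots, G_q$ in turn, starting with $u$ and passing on the updated function each time.
This gives sets $H_1, \dots, H_q$.
Since $R/Q + 2q\kappa \leq R/2$, we have
\begin{align}
    [u\Phi]_{R/Q} \leq 18qn, \quad \text{where} \quad \Phi(y) = \prod_{a=1}^q \left(1 + \phi_y(\delta_{H_a}(y))\right). \label{eq:Phi}
\end{align}

We say that a block of color $a$ \textit{claims} $y$ if $y \in H_a$, the block is within $\kappa$ of $y$, and the block lies in the same cell of $\Pi$ as $y$.
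Every point is claimed by its own block, and by at most one block of each color.
Assign each point to the claiming block of lowest color, and let a cell of $\Pi'$ consist of the points assigned to one block.
Then $\Pi'$ refines $\Pi$, and its cells have diameter at most $2R + 2\kappa \leq 3R$.
We will use the following property.
\begin{itemize}
    \item[($*$)] If two points are at most $\kappa$ apart, in the same cell of $\Pi$, and on the same side of $H_a$, then any block of color $a$ claims both or neither.
\end{itemize}
This is clear for points outside $H_a$.
For points in $H_a$, each is within $\kappa$ of exactly one block of color $a$.
The two blocks are within $3\kappa$ of each other, so they coincide, and ($*$) follows.

Let primes denote the quantities in Definition \ref{def:light} for $\Pi'$ at resolution $\lambda'$.
The choice of $Q$ gives $\lambda' \leq \kappa/2$ and
\begin{align*}
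    \eta := 12q (\lambda'/\kappa)^{1/2} \leq \frac{1}{18q}.
\end{align*}
We show that $w' \leq 1 + \eta u \Phi$.
By Equation \ref{eq:Phi}, this implies $[w']_{R/Q} \leq 2n$ and completes the proof.
If $\delta'(y) > \lambda'$, then $B(y, \lambda')$ lies in one cell and $w'(y) = 1$.
Assume from now on that $\delta'(y) \leq \lambda'$.

First, a cell of $\Pi'$ that meets $B(y, \lambda')$ comes from a block within $3\kappa/2 \leq \lambda/2$ of $y$.
Two such blocks are within $3\kappa$ of each other and have different colors.
Hence $N'(y, \lambda') \leq \nu(y)$, and it remains to prove that $v'(y) \leq \eta v(y) \Phi(y)$.

Next, consider the second entry of $v'(y)$.
By ($*$), the nearest point outside the new cell of $y$ is either in another cell of $\Pi$, or on the other side of some $H_a$.
In these two cases, respectively,
\begin{align*}
    \left(\frac{\lambda'}{\delta'(y)}\right)^{1/2} \leq \left(\frac{\lambda'}{\lambda}\right)^{1/2} v(y) \leq \eta v(y),
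    \qquad
    \left(\frac{\lambda'}{\delta'(y)}\right)^{1/2} \leq \eta \phi_y(\delta_{H_a}(y)) \leq \eta \Phi(y).
\end{align*}
Since $v, \Phi \geq 1$, the second entry is at most $\eta v(y) \Phi(y)$.
It is at least one, so we are done unless the third entry exceeds one.

In the remaining case, $\rho_y < \lambda'$ and $N'(y, \rho_y) \geq 2$.
Let $k$ be the number of colors with $\delta_{H_a}(y) \leq \rho_y$.
We claim that
\begin{align}
    N'(y, \rho_y) \leq N(y, \rho_y) + k. \label{eq:additive}
\end{align}
Divide $B(y, \rho_y)$ into parts according to $\Pi$, and go through the colors in increasing order.
At color $a$, split off the unassigned points that are claimed by a block of this color.
At most one such block claims points of the ball, and it does so within one cell of $\Pi$.
The number of parts therefore grows by at most one.
If $\delta_{H_a}(y) > \rho_y$, the ball is on one side of $H_a$, and ($*$) shows that the number does not grow.
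The final parts are the intersections of the ball with the cells of $\Pi'$, which proves Equation \ref{eq:additive}.

Write $N = N(y, \rho_y)$.
We have $N - 1 + k \geq 1$ and $\lambda' \leq \eta\kappa/(12q) \leq \eta\lambda$.
The third entry is therefore at most
\begin{align*}
    \left(\frac{\lambda'}{\rho_y}\right)^{N - 1 + k}
    \leq \eta \left(\frac{\lambda}{\rho_y}\right)^{N - 1} \left(\frac{\kappa}{12q\rho_y}\right)^{k}
    \leq \eta v(y) \Phi(y),
\end{align*}
as required.
\end{proof}

\subsection{The order}
A \textit{run} in a linear order is a set of consecutive points.

\begin{proposition} \label{prop:order}
For every metric space $X$ with $n$ points and every $q \geq 1$, there is a linear order on $X$ with the following property.
For each $p = 1, \dots, q$, every non-empty $S \subseteq X$ is covered by at most $p$ runs, each of diameter at most
$2^{49} q^{12} n^{1/p} \diam S$.
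\end{proposition}
\begin{proof}
A single point is a run, so assume that $S$ has at least two points.
Put $\lambda^{(\ell)} = 7n Q^{-\ell} \max_y \rho_y$ for $\ell \geq 0$.
The partition $\Pi_0 = \{X\}$ has $w = 1$ and is light at resolution $\lambda^{(0)}$.
Lemma \ref{lem:refine} gives successive refinements $\Pi_\ell$ that are light at resolution $\lambda^{(\ell)}$.
The cells of $\Pi_\ell$ have diameter at most
\begin{align}
    36 q^2 Q^2 A \lambda^{(\ell+1)}. \label{eq:cell-diameter}
\end{align}
This also holds for $\ell = 0$, because $\diam X \leq \lambda^{(0)}$.
For large $\ell$ the cells are single points.
By ordering the cells of $\Pi_{\ell+1}$ arbitrarily within each cell of $\Pi_\ell$, we obtain an order in which all cells are runs.

Given $S$ and $p$, take $y$ from Lemma \ref{lem:radii}.
Let $\ell$ be the last index with
\begin{align*}
    A \lambda^{(\ell)} \geq (7n)^{1/p} \rho_y.
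\end{align*}
It exists, since $\ell = 0$ qualifies.
As $A \leq (7n)^{1/p}$, we have $\lambda^{(\ell)} \geq \rho_y$.
Let $N$ be the number of cells of $\Pi_\ell$ that meet $B(y, \rho_y)$.
Lightness gives
\begin{align*}
    2n \geq w(y) \geq \left(\frac{A \lambda^{(\ell)}}{\rho_y}\right)^{N-1} \geq (7n)^{(N-1)/p},
\end{align*}
so $N \leq p$.
These cells cover $S$.
By Equation \ref{eq:cell-diameter} and the choice of $\ell$, their diameters are at most
$36 q^2 Q^2 (7n)^{1/p} \cdot 8 \diam S \leq 2^{49} q^{12} n^{1/p} \diam S$.
\end{proof}

\section{Coherent universal task approximation} \label{sec:approximation}
We now let $X$ be the set of distinct task functions, with the uniform distance.
The task parameter will be the position of the task in the order.

\begin{theorem} \label{thm:main}
There is an absolute constant $C$ such that the following holds.
Let $f_1, \dots, f_m \in C(K)$ and $q \geq 1$.
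There are scalar task parameters $\beta_1, \dots, \beta_m \in \{1, \dots, m\}$ such that, for every $\eps > 0$, some network $h: \R^{d_x + 1} \to \R$ is
\begin{align*}
    \left(\eps, \ p, \ C q^{12} m^{1/p}\right)\text{-coherent for all } p = 1, \dots, q \text{ simultaneously}.
\end{align*}
If some learned-context network with a scalar task parameter has error at most $\eps$ and size $P$, then $h$ can be taken to have size at most $C(P + m + d_x)$.
\end{theorem}
\begin{proof}
Order the $n \leq m$ distinct tasks by Proposition \ref{prop:order}, and let $\beta_j$ be the position of $f_j$.
Let $g$ be a learned-context network with a scalar task parameter and error at most $\eps$.
One exists by the theorem of \citet{sandnes2023}.
Write $\gamma_i$ for the parameter that $g$ uses for the task in position $i$.

For $a = 1, 2, 3$, define a continuous piecewise linear function $c_a$ as follows.
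It satisfies $c_a(i) = \gamma_i$ for $i = 1, \dots, n$.
On $[i, i+1]$ it moves linearly from $\gamma_i$ to $\gamma_{i+1}$ during the $a$th third of the interval, and elsewhere it is locally constant.
Put
\begin{align*}
    h(x, \beta) = \median\left( g(x, c_1(\beta)), \ g(x, c_2(\beta)), \ g(x, c_3(\beta)) \right).
\end{align*}
The use of a median to remove transition regions follows \citet{lu2021}.

Fix $p \leq q$ and a group $S$, and let $D = 1 + 2^{49} q^{12} m^{1/p}$.
Cover the tasks of $S$ by at most $p$ runs as in Proposition \ref{prop:order}, discarding runs that do not meet $S$.
Every task in these runs is within $D \diam S$ of every $f_j$ with $j \in S$.
To a run with positions $i, \dots, i'$ we associate the interval $[i, i']$.
For $\beta$ in this interval, at least two of the three numbers $c_a(\beta)$ belong to $\{\gamma_i, \dots, \gamma_{i'}\}$.
For each $x \in K$, at least two of the values $g(x, c_a(\beta))$ are therefore within $\eps + D \diam S$ of $f_j(x)$, and so is their median.
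This is Equation \ref{eq:coherent}.

The functions $c_a$ are computed by one hidden layer with at most $3n$ units.
We pass $x$, the values $c_a$, and the three outputs of $g$ through layers of the form $t = \max(0, t) - \max(0, -t)$.
Joining the parts then increases their sizes by at most a constant factor.
The median of three numbers is a fixed combination of maxima and minima, so it has constant size.
The total size is $O(P + m + d_x)$.
\end{proof}

For fixed $p$, the choice $q = p$ gives the factor $O(m^{1/p})$ with no logarithmic loss.
The choice $q = \lceil \log_2 (2m) \rceil$ gives one network that attains the factor $m^{1/p}$ for every $p$, up to powers of $\log m$.
The task parameters are small integers and do not depend on $\eps$, so they need only about $\log_2 m$ bits each.

\subsection{Effect of task parameter dimension}
The same order can be used with more task parameters.
Placing the tasks along the moment curve allows several runs to share one convex set.

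\begin{proposition} \label{prop:vector}
Let $f_1, \dots, f_m \in C(K)$, $\eps > 0$, and $p, d_\beta \geq 1$, and put $q = p \lceil d_\beta/2 \rceil$.
There is an $(\eps, p, C q^{12} m^{1/q})$-coherent network with $d_\beta$ task parameters, where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
Let $r = \lceil d_\beta/2 \rceil$ and $D = 1 + 2^{49} q^{12} m^{1/q}$.
Let $t_j$ be the position of $f_j$ in the order from Proposition \ref{prop:order}, and put $\beta_j = (t_j, t_j^2, \dots, t_j^{d_\beta})$.
Split each group $S$ into at most $p$ subgroups, each covered by at most $r$ runs of diameter at most $(D-1) \diam S$.
For a subgroup $T$, let $V_T$ be the convex hull of its parameters.

Suppose that $V_T$ meets $V_{T'}$, where $T$ and $T'$ are subgroups of $S$ and $S'$.
We claim that
\begin{align}
    \|f_i - f_j\| \leq D (\diam S + \diam S') \quad \text{for all } i \in S, \ j \in S'. \label{eq:hulls}
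\end{align}
This is clear if $T$ and $T'$ share a position.
Otherwise, list their positions in increasing order.
If the list switched between $T$ and $T'$ at most $2r - 1 \leq d_\beta$ times, a polynomial with one root at each switch would define a hyperplane strictly separating $V_T$ from $V_{T'}$.
Hence there are $2r + 1$ alternating positions.
One subgroup has $r + 1$ of them, and two of these lie in the same run.
This run also contains a member of the other subgroup, which gives Equation \ref{eq:hulls}.

In the manner of \citet{mcshane1934}, define
\begin{align*}
    F(x, \beta) = \min_{S', T', j} \left( f_j(x) + D \diam S' + M \dist(\beta, V_{T'}) \right),
\end{align*}
where the minimum is over all groups $S'$, their subgroups $T'$, and $j \in S'$.
Let $T$ be a subgroup of $S$, and let $\beta \in V_T$ and $i \in S$.
The term $(S, T, i)$ shows that $F(x, \beta) \leq f_i(x) + D \diam S$.
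By Equation \ref{eq:hulls}, every term for which $V_{T'}$ meets $V_T$ is at least $f_i(x) - D \diam S$.
The other terms satisfy the same bound when $M$ is large, because there are finitely many hulls and they are compact.
Finally, $F$ is continuous, and ReLU networks are dense in the continuous functions on a compact set \citep{kidger2020}.
Take $h$ within $\eps$ of $F$ on the product of $K$ and the convex hull of all the task parameters.
\end{proof}

\subsection{Limits of coherence}
The obstruction to better coherence is topological.
We use the van Kampen--Flores theorem \citep[Theorem 5.1.1]{matousek2003}.
It states that every continuous map from the $r$-skeleton of the $(2r+2)$-dimensional simplex to $\R^{2r}$ takes the same value at two points that lie in disjoint faces.

\begin{proposition} \label{prop:lower}
Let $K = [0,1]^{d_x}$, $r \geq 1$, and $m \geq 100^r$.
There are $m$ smooth tasks for which the following holds whenever $\eps \leq 1/4$.
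\begin{enumerate}
    \item[(i)] An $(\eps, r, D)$-coherent network with $d_\beta = 1$ has $D \geq m^{1/r}/200$.
    \item[(ii)] An $(\eps, 1, D)$-coherent network with $d_\beta \leq 2r$ has $D \geq m^{1/r}/400$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Y$ be the $r$-skeleton of the standard simplex in $\R^{2r+3}$, and let $\tau = 50 m^{-1/r} \leq 1/2$.
Take a maximal set $Z \subseteq Y$ whose points are at least $\tau$ apart in the $\ell_1$ norm.
There are $\binom{2r+3}{r+1} \leq 10^r$ faces of dimension $r$, each of diameter two.
By a volume comparison, each contains at most $(1 + 4/\tau)^r \leq (5/\tau)^r$ points of $Z$.
Thus $|Z| \leq m$.

Choose smooth functions $\psi_\sigma$, $\sigma \in \{-1, 1\}^{2r+3}$, with disjoint supports and norm one.
The tasks are $f_z = \sum_\sigma (\sigma^\top z) \psi_\sigma$ for $z \in Z$, with repetitions added to reach $m$ tasks.
They satisfy $\|f_z - f_{z'}\| = \|z - z'\|_1$.

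Consider any vectors $b_z \in \R^{2r}$, $z \in Z$.
Map $y \in Y$ to the average of the $b_z$ with weights proportional to $\max(0, \tau - \|y - z\|_1)$.
By maximality of $Z$, this map is well defined and continuous.
It therefore takes the same value at two points $y, y'$ in disjoint faces, and these satisfy $\|y - y'\|_1 = 2$.
Let $S$ and $S'$ consist of the points of $Z$ at distance less than $\tau$ from $y$ and $y'$, respectively.
Both groups have diameter at most $2\tau$, they are at least $2 - 2\tau \geq 1$ apart, and the convex hulls of their vectors intersect.

For (ii), take $b_z = \beta_z$, padded with zeros.
Applying Equation \ref{eq:coherent} to both groups at a common point of the hulls gives $1 \leq 2\eps + 4\tau D$.

For (i), take $b_z = (\beta_z, \beta_z^2, \dots, \beta_z^{2r})$.
The at most $r$ intervals that cover the parameters of $S$ may be taken compact and disjoint, by shrinking and merging them.
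Write them as $[l_i, l_i']$.
The polynomial $\prod_i (t - l_i)(t - l_i')$ has degree at most $2r$, is non-positive on the intervals, and is positive elsewhere.
It cannot separate the two hulls, so one of the intervals contains $\beta_{z'}$ for some $z' \in S'$.
Equations \ref{eq:error} and \ref{eq:coherent} at this point give $1 \leq 2\eps + 2\tau D$.
Inserting $\tau$ and $\eps \leq 1/4$ gives both bounds.
\end{proof}

The proof does not use that $h$ is a network, so no other model can do better.
For a scalar task parameter and fixed $p$, the optimal worst-case factor is $\Theta(m^{1/p})$.
For one convex region and fixed $d_\beta$, it is $\Theta(m^{1/\lceil d_\beta/2 \rceil})$.
In this sense, one more interval on the line is worth two more task parameters.

\subsection{Number of shared parameters}
We finally determine the size of the network for smooth tasks.
Let $K = [0,1]^{d_x}$ and $s > 0$, and let $k$ be the largest integer below $s$.
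The H\"older ball $\mathcal{H}^s$ consists of the functions whose partial derivatives up to order $k$ are bounded by one, and whose derivatives of order $k$ are $(s-k)$-H\"older with constant one.

We use the following single-task result \citep{siegel2023, yang2024}.
For every $F \in \mathcal{H}^s$ and $\eta \in (0, 1]$, there is a network of size at most $C\eta^{-d_x/(2s)}$ that is uniformly within $\eta$ of $F$.
In this subsection, constants depend only on $s$ and $d_x$.

\begin{proposition} \label{prop:size}
There are constants $c, C, \eps_0 > 0$ such that the following holds for all $m \geq 1$ and $0 < \eps \leq \eps_0$.
\begin{enumerate}
    \item[(i)] For any $m$ tasks in $\mathcal{H}^s$ and any $q$, the network in Theorem \ref{thm:main} can be taken to have size at most
    $C (\sqrt{m}\, \eps^{-d_x/(2s)} + m)$.
    \item[(ii)] For every $d_\beta \geq 1$, there are $m$ tasks in $\mathcal{H}^s$ for which every learned-context network with error at most $\eps$ has size at least
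    \begin{align*}
        c \min\left\{ \sqrt{m}\, \eps^{-d_x/(2s)}, \ \eps^{-d_x/s}/d_\beta \right\}.
    \end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), we tile a single function with the tasks.
By the standard extension theorem for H\"older functions and a smooth cutoff, each $f_j$ extends to a function $\bar{f}_j$ on $\R^{d_x}$ with support in $(-1, 2)^{d_x}$ and H\"older norm $O(1)$.
Let $M = \lceil m^{1/d_x} \rceil$, choose distinct vectors $z_j \in \{0, \dots, M-1\}^{d_x}$, and put
\begin{align*}
    F(y) = \sum_{j=1}^m \bar{f}_j(3My - 3z_j - \mathbf{1}),
\end{align*}
where $\mathbf{1}$ is the vector of ones.
The terms have disjoint supports in $K$, so $F$ has H\"older norm $O(M^s)$.
Hence $F$ is within $\eps$ of a network of size $O((M^s/\eps)^{d_x/(2s)}) = O(\sqrt{m}\, \eps^{-d_x/(2s)})$.

For $x \in K$ we have $f_j(x) = F((x + \mathbf{1} + 3z_j)/(3M))$.
A piecewise linear map sending each $j$ to $z_j$ is a network of size $O(m)$.
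Composing the two gives a learned-context network with a scalar task parameter and error at most $\eps$, to which Theorem \ref{thm:main} applies.

Part (ii) is a counting argument, given in Appendix \ref{app:counting}.
\end{proof}

For $d_\beta = 1$ and $m \leq \eps^{-d_x/s}$, both bounds are of order $\sqrt{m}\, \eps^{-d_x/(2s)}$.
In this range, coherence costs only a constant factor in size.
The shared network is smaller than $m$ separate optimal networks by a factor of order $\sqrt{m}$.

\section{Summary and discussion} \label{sec:discussion}
\citet{sandnes2023} warn that a small task parameter may be forced to act as an indicator.
The results above measure this effect.
If every group must stay in one interval, a loss of order $m$ is unavoidable for some tasks.
The loss falls to $\sqrt{m}$ with two intervals, to $m^{1/3}$ with three, and to a power of $\log m$ with logarithmically many.
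No relation between the tasks is assumed.

The main new ingredient is Proposition \ref{prop:order}.
The lower bounds and the size estimate adapt established arguments to the multi-task setting.

The results have several limits.
They are existence statements with large constants, and they do not show that gradient descent finds a coherent network.
Coherence controls the intervals around groups of existing tasks, and it does not rule out additional minima of a new task's loss elsewhere.
We have not determined the best dependence on $q$.
Proposition \ref{prop:vector} is shown to be sharp only when $p = 1$ or $d_\beta = 1$.
For $m$ much larger than $\eps^{-d_x/s}$, the size of the smallest coherent network remains open.

\section{Conclusion} \label{sec:conclusion}
A scalar task parameter can provide universal approximation while also keeping similar tasks together.
With a fixed number $p$ of intervals for each group, the worst-case loss in similarity has the exact order $m^{1/p}$.
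For H\"older tasks at sufficiently high accuracy, this is achieved by a shared network whose size is of optimal order.

\appendix

\section{Lower bound on the network size} \label{app:counting}
We prove part (ii) of Proposition \ref{prop:size} by the sign-counting method of \citet{goldberg1995} and \citet{yarotsky2017}.
We use the bound of \citet{warren1968}, in the form given by \citet[Corollary 2.1]{goldberg1995}.
It states that $L \geq V$ polynomials of degree at most $\Delta$ in $V$ real variables take at most $(8e\Delta L/V)^V$ sign vectors in $\{-, 0, +\}^L$.

Place smooth bumps of height $2\eps$, with disjoint supports, on a grid whose spacing is a sufficiently large multiple of $\eps^{1/s}$.
For small $\eps$, this gives $N \geq c\eps^{-d_x/s}$ points $x_1, \dots, x_N$ at which every pattern of values $\pm 2\eps$ is attained by a member of $\mathcal{H}^s$.
Suppose that size $P \geq 1$ suffices for all choices of $m$ tasks.
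Then the values $h(x_i, \beta_j)$ realize all $2^{mN}$ patterns of signs, as the network and the task parameters vary.

After deleting hidden units without outgoing weights, at most $P$ hidden units remain.
The positions of the non-zero weights and biases are described by at most $P$ ordered pairs of nodes, where a node is an input, a hidden unit, the output, or the constant one.
There are at most $(P + d_x + d_\beta + 3)^{2P}$ such wirings.

Fix a wiring, and regard its weights and biases and all the task parameters as $V = P + m d_\beta$ variables.
For a fixed pair $(i, j)$ and a fixed set of active hidden units, every pre-activation and the output are polynomials of degree at most $P + 2$.
This gives at most $mN(P+1)2^P$ polynomials.
Their signs determine the active units layer by layer, and hence the signs of all outputs.
If $\zeta = mN/V \geq 1$, it follows that
\begin{align*}
    2^{mN} \leq (P + d_x + d_\beta + 3)^{2P} \left( 8e(P+2)(P+1) 2^P \zeta \right)^V.
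\end{align*}
Take logarithms and divide by $V$.
Since $V \geq P + d_\beta$, this gives $\zeta \leq CP + \log_2 \zeta$, where $C$ depends only on $d_x$.
Thus $\zeta \leq C'P$ for a constant $C' \geq 1$, and this also holds when $\zeta < 1$.
We conclude that
\begin{align*}
    mN \leq C'P(P + m d_\beta).
\end{align*}
Hence $P^2 \geq mN/(2C')$ or $P \geq N/(2C'd_\beta)$, which is the stated bound.

\end{document}
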